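# MARGINAL PRESERVATION FOR TRAJECTORY-DEPENDENT STOCHASTICITY LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A stochastic interpolant sampler keeps its marginals when its stochasticity level depends on time and on the user. With a gradient correction, the level may also depend on the current state. We prove that it may depend on the source draw and on the past trajectory as well. Take any rule, bounded above and away from zero, that is smooth in the current state and has a memory of bounded variation; at finitely many checkpoints it may be an arbitrary measurable function of the past. The rule can be followed exactly, with every conditional marginal preserved, after one gradient field is added to the score. It can also be followed with no correction, after it is divided by one function of time and state. A converse characterizes all levels under which the uncorrected sampler keeps its marginals, and shows that this division is forced. Both constructions solve a conditional McKean–Vlasov equation, in any dimension and with no smallness assumption. The proof rests on a monotonicity inequality for the entropy of the rule blurred by Laplace noise.

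## 1 INTRODUCTION

A trained flow or diffusion model supports a family of samplers, indexed by how much noise they inject. With exact fields, every schedule $\epsilon(t)$ for this *level* gives the same marginals (Albergo et al., 2025). The Stochastic Interpolant Recommender, STIR (Anonymous, 2027), builds on that freedom. Its main result, Theorem 3, lets the level be a function $\epsilon(t,h)$ of time and of the user's history $h$. The STIR authors also note that a smooth level $\epsilon(t,x,h)$ needs an extra drift $\nabla_x\epsilon$. Duffield (2026), extending Ma et al. (2015), describes all SDEs with coefficients depending on $(t,x)$ that have given marginals.

In all of these results, two runs that reach the same state at the same time receive the same level. They do not cover a recommender that spends more noise on a run whose top item keeps changing, or on one that started near an item already shown. For such a level, the Fokker–Planck equation involves its conditional mean given the current state. That mean depends on the law of the sampler, so any correction built from it changes the quantity it was meant to correct. The same fixed-point problem arises in volatility calibration, where the existence results we know require a Markov factor and further restrictions; see App. A.

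Our contributions are as follows.

- **A level that may depend on the trajectory.** Every rule in the class of Def. 3 can be served exactly, with all conditional marginals preserved (Thm. 4(a)).
- **No correction, at the price of a normalization.** The same rules can be served by STIR's unmodified equation (Thm. 4(b)). STIR's theorem is the case of a constant rule.
- **A converse.** The unmodified equation preserves the marginals if and only if the conditional mean of the level does not depend on the state (Thm. 4(c)).
- **An entropy for the fixed-point problem.** Lemmas 6 and 7 give an estimate that holds for any bounded range of the rule and needs no Markov structure.

## 2 PROBLEM FORMULATION

Let $x_t=\mathcal I(t,x_0,x_1)+\gamma(t)z$ be a stochastic interpolant with $x_1\sim p(\cdot\mid h)$. Write $\rho_t=\rho(t,\cdot)$ for its density, $b(t,x)=\mathbb E[\dot x_t\mid x_t=x]$ for its velocity, and $s=\nabla\log\rho$ for its score. We fix the user and drop $h$ from the notation. Every object below may depend on $h$. Histories are finite sequences of catalog items, so there are countably many and measurability in $h$ is automatic.

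**Assumption 1 (Regular fields).** *Fix $T\in(0,1]$. On $[0,T]\times\mathbb R^d$:*

*(i) $\rho$ is positive and continuous, $\rho_0$ has a finite first moment, and $\partial_t\rho+\nabla\cdot(b\rho)=0$ weakly.*

*(ii) $s$ is continuous. On each ball, $s(t,\cdot)$ is Lipschitz uniformly in $t$, and the supremum and Lipschitz constant of $b(t,\cdot)$ are integrable in $t$.*

*(iii) $\int_0^T\|b(t,\cdot)\|_{L^2(\rho_t)}\,dt<\infty$ and $\sup_t\|s(t,\cdot)\|_{L^2(\rho_t)}<\infty$.*

This covers STIR's model of the target, a finite isotropic Gaussian mixture, on each of its paths. There $\rho_t=\sum_m\pi_m\mathcal N(\beta(t)\mu_m,V(t)I)$, with $\beta$ and $V>0$ absolutely continuous. The fields are $s=(\beta\bar\mu-x)/V$ and $b=\dot\beta\bar\mu-\dot Vs/2$, where the posterior mean $\bar\mu(t,x)$ of the centroid is bounded and Lipschitz in $x$. So Assumption 1 holds with $T=1$. For a target carried by finitely many item embeddings it holds for every $T<1$.

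**Definition 2 (Sampler).** *A* seed *$\omega$ is a random element of a Polish space, with a prescribed law, that contains the source draw $X_0\sim\rho_0$. Consider a filtered probability space on which $\omega$ is known at time $0$ and $W$ is a Brownian motion. A* sampler *with level $\epsilon_t\ge0$ and correction $A_t$, both progressively measurable, is a continuous adapted process satisfying*

$$dX_t=\big(b(t,X_t)+\epsilon_t\,s(t,X_t)+A_t\big)dt+\sqrt{2\epsilon_t}\,dW_t \tag{1}$$

*and $\mathbb E\int_0^T\big(|b(t,X_t)|+\epsilon_t(1+|s(t,X_t)|)+|A_t|\big)dt<\infty$. It is* uncorrected *if $A=0$.*

STIR's sampler is uncorrected and has a deterministic level. We multiply that level by a factor that reads the trajectory.

**Definition 3 (Rule).** *Fix $\Lambda\in[1,\infty)$ and checkpoints $0=\sigma_0<\dots<\sigma_J=T$. A* rule *is a functional*

$$U_t=f\big(X_t,\,Y(t,\omega,X)\big),$$

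*where $f:\mathbb R^d\times\mathbb R^{d'}\to[1,\Lambda]$ is Lipschitz and $\nabla_xf$ is Lipschitz in $x$, uniformly in the second argument. The* memory *$Y(t,\omega,x)$ is a Borel function of time, seed and continuous path such that:*

*(i) it depends on the path only through $x|_{[0,t]}$;*

*(ii) its total variation in $t$ is at most $V_0(\omega)+C\sup_t|x_t|$, where $\mathbb EV_0<\infty$;*

*(iii) for each $\omega$ and $t\in[\sigma_j,\sigma_{j+1})$, it is continuous in the supremum norm on every set of paths that agree on $[0,\sigma_j]$.*

Any Borel function of the seed with values in $[1,\Lambda]$ is a rule. So is any such function of the past path that is refreshed at each checkpoint. The memory may also contain time itself, or running integrals and running maxima of a Lipschitz diagnostic, updated with no lag. The lower bound $1$ is a normalization, since constants can be moved into the schedule.

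## 3 THE TRAJECTORY-DEPENDENT SAMPLER

### 3.1 TWO SAMPLERS FOR EVERY RULE

Beyond $b$ and $s$, a rule needs one scalar field: its conditional mean along the sampler being constructed.

**Theorem 4 (Marginal Preservation; Proof in App. D).** *Let Assumption 1 hold. Let $\bar\epsilon:[0,T]\to\mathbb R_{\ge0}$ be any integrable schedule and $U$ any rule. In each of cases (a) and (b) there exist a Borel function $\bar u:[0,T]\times\mathbb R^d\to[1,\Lambda]$ and a sampler with $X_t\sim\rho_t$ for every $t\in[0,T]$, such that*

$$\bar u(t,X_t)=\mathbb E[U_t\mid X_t]\ \text{ for a.e. }t,\qquad \int_0^T\bar\epsilon(t)\,\|\nabla\bar u(t,\cdot)\|^2_{L^2(\rho_t)}\,dt<\infty. \tag{2}$$

(a) Exact level. *The level is $\epsilon_t=\bar\epsilon(t)\,U_t$ and the correction is $A_t=\epsilon_t\nabla\log\bar u(t,X_t)$.*

(b) No correction. *The level is $\epsilon_t=\bar\epsilon(t)\,U_t/\bar u(t,X_t)$ and $A=0$.*

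*When $T=1$, both samplers end at $X_1\sim p(\cdot\mid h)$. Moreover:*

(c) Converse. *An uncorrected sampler, with any level at all, has marginals $\rho_t$ on $[0,T]$ if and only if*

$$\mathbb E[\epsilon_t\mid X_t]=\mathbb E[\epsilon_t]\quad\text{a.s., for a.e. }t. \tag{3}$$

The schedule may vanish on any measurable set of times. Its integrability is what makes the stochastic integral in Eq. (1) exist.

**Recovering the Earlier Statements.** With $U\equiv1$, both (a) and (b) reduce to STIR's Theorem 3. With $U_t=f(X_t)$ we have $\bar u=f$, and the correction in (a) is the familiar $\nabla_x\epsilon$. Part (c) shows that some correction is unavoidable in that case: an uncorrected level $\epsilon(t,X_t)$, however rough, preserves the marginals only if it is a.e. constant in $x$.

**What the Normalization Keeps.** In (b), two runs at the same state receive levels in exactly the ratio the rule requests, and the average level at every state is $\bar\epsilon(t)$. By (c), every marginal-preserving uncorrected level of the form $a(t,X_t)U_t$ is normalized in this way.

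### 3.2 RULES THAT CANNOT BE SERVED

Part (b) does not extend to all measurable functionals.

**Proposition 5 (Two obstructions; Proof in App. E).** *Let $\rho_t=\mathcal N(0,I)$, $b=0$ and $s(x)=-x$. For each functional $U$ below, no uncorrected sampler with level $a(t,X_t)U_t$ and mean level $1$ has marginals $\rho_t$, whatever the Borel function $a$.*

(a) Vanishing. *$U_t=\mathbf 1\{X_0\in B\}$, where $B$ is a half-space.*

(b) No regularity. *A certain Borel functional of the seed and the past path, with values in $[1,2]$.*

## 4 DETERMINING THE CONDITIONAL MEAN

On a time grid the fixed point in Eq. (2) can be avoided. At each step, toss a coin with success probability $cU/\mathbb E[U\mid X]$ and, on success, make a move that preserves the current marginal. The coin is independent of $X$, so the marginal survives. The difficulty is in refining the grid, because conditional means are not continuous under convergence in law. We need an estimate that stops them from oscillating in $x$.

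### 4.1 A BLURRED ENTROPY

The entropy of the conditional law of $U$ is a natural candidate for a quantity that the moves dissipate. It can be infinite, however, and it is unstable under small changes of $U$. We therefore blur $U$ with the Laplace density $S(y)=5e^{-10|y|}$. We also carry a passive label $G\in[\frac14,\frac34]$, which will later stand for a test function of the past.

For $u\in[1,\Lambda]$ and $g\in[\frac14,\frac34]$, define a probability density on $\mathbb R\times\{1,2\}$ by

$$S_{u,g}(y,1)=g\,S(y-u),\qquad S_{u,g}(y,2)=(1-g)\,S(y-u).$$

Integrals and pairings $\langle\cdot,\cdot\rangle$ on this space include the sum over the second coordinate. Put $S_*=S_{1,1/2}$ and $\|v\|^2=\int v^2/S_*$. To a law $\theta$ of $(u,g)$ associate

$$\bar u_\theta=\int u\,d\theta,\qquad q_\theta=\int S_{u,g}\,d\theta,\qquad w_\theta=\frac1{\bar u_\theta}\int u\,S_{u,g}\,d\theta. \tag{4}$$

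Thus $q_\theta$ describes the runs present at a state, and $w_\theta$ describes those that the coin selects.

**Lemma 6 (Monotonicity; Proof in App. C.1).** *There are $c_0,C>0$, depending only on $\Lambda$, such that for all $\theta,\tilde\theta$,*

$$\big\langle\log q_\theta-\log q_{\tilde\theta},\;w_\theta-w_{\tilde\theta}\big\rangle\ge c_0\|q_\theta-q_{\tilde\theta}\|^2,\qquad \|w_\theta-w_{\tilde\theta}\|\le C\|q_\theta-q_{\tilde\theta}\|.$$

### 4.2 ONE STEP

For random variables $(X,U,G)$, write $\bar u(x),q_x,w_x$ for the objects (4) built from the law of $(U,G)$ given $X=x$. Define

$$H(X,U)=\mathbb E\langle\log q_X,q_X\rangle.$$

Every $q_x$ is comparable to $S_*$, so $|H|$ is bounded by a constant depending only on $\Lambda$.

**Lemma 7 (Dissipation; Proof in App. C.2).** *There are $c\in(0,1/\Lambda]$ and $c_1,C>0$, depending only on $\Lambda$, with the following property. Let $K$ be a Markov kernel that is reversible for a law $\mu$. Let $X\sim\mu$, $U\in[1,\Lambda]$ and $G\in[\frac14,\frac34]$ be measurable for a $\sigma$-field $\mathcal F$. Given $\mathcal F$, draw $X'$ from $K(X,\cdot)$ with probability $cU/\bar u(X)$, and set $X'=X$ otherwise. Then $X'\sim\mu$, and for every random variable $U'\in[1,\Lambda]$,*

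$$H(X',U')-H(X,U)\le-c_1D+C(\eta+\delta^2),$$

*where*

$$D=\iint\|q_x-q_{x'}\|^2\,\mu(dx)K(x,dx'),\qquad \eta=\mathbb E\big|\mathbb E[U'-U\mid\mathcal F]\big|,\qquad \delta^2=\mathbb E|U'-U|^2.$$

The update $U'$ may be correlated with the move in any way. It is charged only for its conditional mean and its second moment, and for a rule these have bounded sums along the grid. The sum of the terms $D$ then controls a discrete version of the gradient norm in Eq. (2).

## 5 CONCLUSION

Marginal preservation extends from levels that depend on time and the user to levels that depend on the run. One additional scalar field suffices, used either to correct the score or to normalize the level, and Eq. (3) describes exactly what the uncorrected sampler allows. The samplers we construct are weak solutions with exact fields. We do not prove that $\bar u$ is unique, and we give no convergence rate for the grid scheme. Whether a given rule improves recommendations under learned fields is an empirical question that we have not tested.

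# Part A - Context

## A RELATED WORK

**Marginal-Preserving Samplers.** The family indexed by $\epsilon(t)$ is that of Albergo et al. (2025). Chen & Vanden-Eijnden (2026) and Damsholt et al. (2026) study the choice of schedule within it, and Anonymous (2027) indexes it by the user. Ma et al. (2015) and Duffield (2026) allow matrix coefficients that depend on the state. Our levels are scalar, but they have memory, which places them outside those classifications.

**Markovian Projection and Its Inverse.** The marginals of an Itô process are governed by the conditional means of its coefficients (Gyöngy, 1986; Brunick & Shreve, 2013). Thm. 4(c) combines that idea with a Liouville argument and is the elementary part of the theorem.

Parts (a) and (b) invert the projection. The normalization in (b) is the one used to calibrate local stochastic volatility models (Guyon & Henry-Labordère, 2012), and the closest existence results we know come from that literature. Abergel & Tachet (2010) work perturbatively. Jourdain & Zhou (2020) and Mustapha (2024) take a factor with finitely many values and restrict its range. Lacker et al. (2020) construct stationary solutions. Djete (2022) treats a diffusion factor under further conditions on the coefficients. Thm. 4 allows any finite $\Lambda$, a continuum of values, and non-Markov feedback from the path. The calibration equation differs from Eq. (1), in particular in its first-order terms, and we claim no theorem about it.

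**Entropy Methods.** Obtaining compactness from an entropy is standard for cross-diffusion systems (Jüngel, 2015). The logarithmic mean as a discrete chain rule is familiar from Maas (2011). The ingredient we have not seen elsewhere is the Laplace blur of Lemma 6, which keeps the dissipation while making the entropy bounded and stable under changes of the rule.

# Part B - Proofs

## B RESULTS USED

**(F1) Superposition** (Figalli, 2008; Trevisan, 2016). Let $\mu_t$ be a weakly continuous curve of probability measures solving a Fokker–Planck equation whose Borel coefficients are integrable against $\mu_t(dx)dt$. Then $\mu_t$ are the marginals of a weak solution of the corresponding SDE. The diffusion coefficient may vanish. With Assumption 1(ii), it follows that the flow of $b$ from time $t$ to $t'\ge t$ is defined $\rho_t$-a.e. and carries $\rho_t$ to $\rho_{t'}$.

**(F2) Reversible diffusions** (Fukushima et al., 2011). Let $\mu$ be a positive probability density with $\nabla\log\mu$ locally Lipschitz, and let $m$ be smooth with $1\le m\le\Lambda$. The diffusion generated by $\mu^{-1}\nabla\cdot(\mu m\nabla)$ and started from $\mu$ does not explode. Its semigroup is self-adjoint on $L^2(\mu)$, with Dirichlet form $\int m|\nabla v|^2\mu$ on $H^1(\mu)$.

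**(F3) Stable convergence** (Jacod & Mémin, 1981). Suppose $(\omega,Z^n)\to(\omega,Z)$ in law on a product of Polish spaces, with the law of $\omega$ fixed. Then $\mathbb EF(\omega,Z^n)\to\mathbb EF(\omega,Z)$ for every bounded Borel $F$ that is continuous in its second argument.

**(F4) Elliptic regularity** (Bogachev et al., 2001). Suppose $s$ is locally bounded and a finite measure $\nu\ge0$ satisfies $\int(\Delta\varphi+s\cdot\nabla\varphi)\,d\nu=0$ for all $\varphi\in C_c^\infty$. Then $\nu$ has a density in $W^{1,p}_{\rm loc}$ for every $p<\infty$.

We also use that a solution of a martingale problem is a weak solution of the corresponding SDE, on an extension of the probability space (Karatzas & Shreve, 1991, §5.4).

## C PROOFS OF THE LEMMAS

In this section constants depend only on $\Lambda$. Each $S_{u,g}$ lies between $C^{-1}S_*$ and $CS_*$, and its logarithm is $10$-Lipschitz in $y$. Both properties pass to mixtures. Hence, with $\|\psi\|_*^2=\int\psi^2S_*$,

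$$\|\log q_\theta-\log q_{\tilde\theta}\|_*\le C\|q_\theta-q_{\tilde\theta}\|,\qquad |\langle\psi,v\rangle|\le\|\psi\|_*\|v\|. \tag{5}$$

Since $S$ is centered, $\bar u_\theta=\int y\,q_\theta$ and $\int gu\,d\theta=\int y\,q_\theta(y,1)\,dy$. Therefore

$$|\bar u_\theta-\bar u_{\tilde\theta}|+\Big|\int gu\,d(\theta-\tilde\theta)\Big|\le C\|q_\theta-q_{\tilde\theta}\|. \tag{6}$$

### C.1 PROOF OF LEMMA 6

*Proof.* Write $q,w$ and $\tilde q,\tilde w$ for the densities of $\theta$ and $\tilde\theta$. Put $p=q/\bar u_\theta$, $\tilde p=\tilde q/\bar u_{\tilde\theta}$ and $v=p-\tilde p$. Eq. (6) gives $\|v\|\le C\|q-\tilde q\|$. Conversely, $q=p/\int p$ and $|\int v|\le\|v\|$ give $\|q-\tilde q\|\le C\|v\|$.

**A Commutation Identity.** Let $R(y)=\operatorname{sgn}(y)e^{-10|y|}$. For $y>0$, splitting the convolution at $0$ and at $y$ gives

$$(R*S)(y)=5e^{-10y}\big(-\tfrac1{20}+y+\tfrac1{20}\big)=yS(y).$$

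Both sides are odd, so the identity holds for all $y$. Thus $uS(y-u)=yS(y-u)-(R*S)(y-u)$. Integrating against $\theta$ gives $w=yp-R*p$, and so

$$w-\tilde w=yv-R*v. \tag{7}$$

**Reduction to a Quadratic Form.** Let $\lambda=\int_0^1p^r\tilde p^{\,1-r}dr$, so that $\log p-\log\tilde p=v/\lambda$. This differs from $\log q-\log\tilde q$ by a constant, and $\int(w-\tilde w)=0$. Hence

$$\langle\log q-\log\tilde q,\,w-\tilde w\rangle=\int y\,\frac{v^2}\lambda-\int\frac{v\,(R*v)}\lambda. \tag{8}$$

**The Two Terms.** Fix the second coordinate $i\in\{1,2\}$. On $y\le1$, both $p$ and $\tilde p$ are constant multiples of $e^{10y}$, and therefore so is $v^2/\lambda$. The probability density proportional to $e^{10y}$ on $(-\infty,1]$ has mean $9/10$. On the rest of the line $y>1$. The first integral in Eq. (8) is thus at least $\frac9{10}\int v^2/\lambda$.

The function $\log\lambda$ is $10$-Lipschitz in $y$. With $\phi=|v|/\sqrt\lambda$, this gives

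$$|R*v|/\sqrt\lambda\le e^{-5|\cdot|}*\phi.$$

By Young's inequality, the second integral in Eq. (8) is at most $\frac25\int v^2/\lambda$ in absolute value. So Eq. (8) is at least $\frac12\int v^2/\lambda$. Since $\lambda\le CS_*$, the first claim follows.

The same convolution bound, with $S_*$ in place of $\lambda$, gives $\|R*v\|\le\frac25\|v\|$. The function $v^2/S_*$ is a multiple of $e^{10y}$ on $y\le1$ and of $e^{-10y}$ on $y\ge\Lambda$, so $\|yv\|\le C\|v\|$. Eq. (7) now gives the second claim. □

### C.2 PROOF OF LEMMA 7

*Proof.* Let $c\le1/\Lambda$. The constants below do not depend on $c$ until it is chosen. Write $\pi(dx,dx')=\mu(dx)K(x,dx')$, a symmetric measure. Given $X$, the move has probability $c$. So $(X,X')$ has law $c\pi$ plus $1-c$ times the diagonal coupling of $\mu$, and $X'\sim\mu$.

**The New Conditional Density.** Put $q'_x=\mathbb E[S_{U',G}\mid X'=x]$ and $\ell'_x=\log q'_x$. By reversibility,

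$$\mathbb E[S_{U,G}\mid X'=x]=q_x+c\int(w_{x'}-w_x)\,K(x,dx').$$

Also $\|S_{u',g}-S_{u,g}\|\le C|u'-u|$. Jensen's inequality and Lemma 6 give

$$\int\|q'_x-q_x\|^2\,\mu(dx)\le C(c^2D+\delta^2). \tag{9}$$

Let $\Psi(x,u)=\langle\ell'_x,S_{u,G}\rangle$. Then $H(X',U')=\mathbb E\Psi(X',U')$. Gibbs' inequality gives $\mathbb E\Psi(X,U)=\mathbb E\langle\ell'_X,q_X\rangle\le H(X,U)$. Therefore

$$H(X',U')-H(X,U)\le\underbrace{\mathbb E[\Psi(X',U)-\Psi(X,U)]}_{\text{(I)}}+\underbrace{\mathbb E[\Psi(X',U')-\Psi(X',U)]}_{\text{(II)}}.$$

**The Move.** By the definition of $w_x$ and the symmetry of $\pi$,

$$\text{(I)}=c\iint\langle\ell'_{x'}-\ell'_x,\,w_x\rangle\,d\pi=-\frac c2\iint\langle\ell'_{x'}-\ell'_x,\,w_{x'}-w_x\rangle\,d\pi.$$

Replace $\ell'$ by $\log q$ and apply the first bound of Lemma 6. The replacement error is controlled by Eqs. (5) and (9) and the second bound of Lemma 6. This gives

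$$\text{(I)}\le-\tfrac12cc_0D+Cc\sqrt D\,\big(c\sqrt D+\delta\big).$$

**The Update of the Rule.** Since $\ell'_x$ is $10$-Lipschitz in $y$ and $\int|S'|=10$, the derivative $\partial_u\Psi$ is bounded by $10$ and is $100$-Lipschitz in $u$. Differentiating the kernel instead and using Eq. (5) gives

$$|\partial_u\Psi(x',u)-\partial_u\Psi(x,u)|\le C\|q'_{x'}-q'_x\|.$$

By Eq. (9), $\mathbb E\|q'_{X'}-q'_X\|^2\le C(D+\delta^2)$. Taylor's formula and Cauchy–Schwarz yield

$$\text{(II)}\le\mathbb E\big[\partial_u\Psi(X,U)(U'-U)\big]+C(\sqrt D+\delta)\delta\le10\eta+C(\sqrt D+\delta)\delta.$$

The last step uses that $\partial_u\Psi(X,U)$ is $\mathcal F$-measurable.

Choose $c$ so small that the term $Cc^2D$ in (I) is at most $cc_0D/4$. Young's inequality absorbs the terms $\sqrt D\,\delta$, and the claim follows with $c_1=cc_0/8$. □

## D PROOF OF THE THEOREM

### D.1 PROOF OF THEOREM 4(a) AND (b)

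*Proof.* For a function $m$ write

$$L_t^m\psi=\rho_t^{-1}\nabla\cdot(\rho_tm\nabla\psi)=m(\Delta\psi+s\cdot\nabla\psi)+\nabla m\cdot\nabla\psi.$$

We construct a law for $(\omega,X)$ that has marginals $\rho_t$ and satisfies Eq. (2), and under which

$$\psi(X_t)-\int_0^t\Big(b\cdot\nabla\psi+\bar\epsilon(r)\frac{U_r}{\bar u}L_r^m\psi\Big)(r,X_r)\,dr \tag{10}$$

is a martingale in the filtration of $(\omega,X)$ for every $\psi\in C_c^\infty$. We take $m=\bar u$ for (a) and $m=1$ for (b). In both cases this is the martingale problem of Eq. (1). The integrability required by Def. 2 then follows from the marginals, Assumption 1(iii) and Eq. (2).

It suffices to treat one interval between checkpoints, which we rename $[0,T]$. On the next interval we append the path already built to the seed. Its supremum is integrable, so Def. 3(ii) keeps its form, and the martingale problems concatenate. Thus, for $t<T$, we may assume that $U_t$ is Borel in $\omega$ and continuous in the path $X-X_0$.

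Constants below may depend on all the data, but not on $n$.

**The Grid Scheme.** Let $t_k=kT/n$ and $\tau_k=\int_{t_k}^{t_{k+1}}\bar\epsilon$, so that $\max_k\tau_k\to0$. Write $\rho^k=\rho_{t_{k+1}}$ and $\|\cdot\|_k$ for the norm of $L^2(\rho^k)$. Let $c$ be the constant of Lemma 7.

Suppose $X^n$ has been built up to $t_k$, with $X^n_{t_k}\sim\rho_{t_k}$. Let $\mathcal F_k$ contain the seed and all randomness used so far, and let $U_k$ be the value of the rule at $t_k$. The next step has four parts.

1. Let $\chi_t$ follow the flow of $b$ from $X^n_{t_k}$. Put $Z_k=\chi_{t_{k+1}}\sim\rho^k$ and $\bar u_k(z)=\mathbb E[U_k\mid Z_k=z]$.

2. Choose a smooth $g_k$ with values in $[1,\Lambda]$ that minimizes $\|\bar u_k-g\|_k^2+\tau_k\|\nabla g\|_k^2$ over $H^1(\rho^k)$ to within $1/n$. Truncation, a cutoff towards the constant $1$, and mollification show that this is possible. Set $m_k=g_k$ for (a) and $m_k=1$ for (b). Let $P^k_r$ be the semigroup of $L_k=L^{m_k}_{t_{k+1}}$, and put $K_k=P^k_{\tau_k/c}$.

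3. Toss a coin $J_k\in\{0,1\}$ with $\mathbb P(J_k=1\mid\mathcal F_k)=cU_k/\bar u_k(Z_k)$. With fresh Brownian increments, solve on $[t_k,t_{k+1}]$

$$d\xi_t=\frac{J_k\bar\epsilon(t)}c\big(m_k\,s(t_{k+1},\cdot)+\nabla m_k\big)(\xi_t)\,dt+\sqrt{\frac{2J_k\bar\epsilon(t)\,m_k(\xi_t)}c}\,dW_t,\qquad \xi_{t_k}=Z_k.$$

4. Set $X^n_t=\chi_t+\xi_t-Z_k$.

The process $X^n$ is continuous and adapted. By (F2), the passage from $Z_k$ to $X^n_{t_{k+1}}=\xi_{t_{k+1}}$ is the step of Lemma 7 with kernel $K_k$. Hence $X^n_{t_{k+1}}\sim\rho_{t_{k+1}}$, and the construction continues. The coin is independent of $Z_k$, so $\xi_t\sim\rho^k$ given $J_k$.

**The Uniform Estimate.** Write $X^n=X_0+B^n+M^n$ for the decomposition into drift and martingale parts. Put

$$\Gamma=\sum_k\big(\|\bar u_k-g_k\|_k^2+\tau_k\|\nabla g_k\|_k^2\big),$$

which is finite for each $n$. We have $d\langle M^n\rangle_t\le C\bar\epsilon(t)\,dt$. Assumption 1(iii) and Cauchy–Schwarz bound the expected total variation of $B^n$ by $C(1+\sqrt\Gamma)$. By Doob's inequality and Def. 3(ii), the memory obeys the same bound.

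Let $\Delta$ denote increments over step $k$, and abbreviate $x=X^n_{t_k}$ and $y=Y(t_k,\omega,X^n)$. Then

$$U_{k+1}-U_k=\big[f(x+\Delta M+\Delta B,\,y+\Delta Y)-f(x+\Delta M,y)\big]+\big[f(x+\Delta M,y)-f(x,y)\big].$$

The first bracket is bounded both by $\Lambda$ and by $C(|\Delta B|+|\Delta Y|)$. The second is bounded by $C|\Delta M|$ and equals $\nabla_xf(x,y)\cdot\Delta M+O(|\Delta M|^2)$. The quantities of Lemma 7 therefore satisfy

$$\sum_k(\eta_k+\delta_k^2)\le C\sum_k\mathbb E\big(|\Delta B|+|\Delta Y|+|\Delta M|^2\big)\le C(1+\sqrt\Gamma).$$

Now let $G\in[\frac14,\frac34]$ be $\mathcal F_j$-measurable, and let $D_k^G$ be the dissipation of Lemma 7 at step $k\ge j$. Since $Z_k$ is a function of $X^n_{t_k}$, Jensen's inequality gives $H(Z_k,U_k)\le H(X^n_{t_k},U_k)$. The inequalities of Lemma 7 thus telescope. As $H$ is bounded,

$$\sum_{k\ge j}D_k^G\le C(1+\sqrt\Gamma). \tag{11}$$

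Define

$$\mathcal E_k(v)=\int v\,(v-K_kv)\,\rho^k=\tfrac12\iint|v(z)-v(z')|^2\rho^k(z)\,dz\,K_k(z,dz').$$

For $x\ge0$ we have $(1-e^{-x})^2+xe^{-2x}\le1-e^{-x}$. The spectral theorem, with $m_k\ge1$ and $c\le1$, gives

$$\|v-K_kv\|_k^2+\tau_k\|\nabla K_kv\|_k^2\le\mathcal E_k(v),\qquad \|v-P^k_rv\|_k^2\le\mathcal E_k(v)\quad(0\le r\le\tau_k/c). \tag{12}$$

The gradient term is read as $0$ when $\tau_k=0$.

By Eq. (6), $\mathcal E_k(\bar u_k)\le CD_k^G$. Take $G\equiv\frac12$ and $j=0$. The choice of $g_k$ and Eqs. (11) and (12) give

$$\Gamma\le1+\sum_k\mathcal E_k(\bar u_k)\le C(1+\sqrt\Gamma),$$

so $\Gamma\le C$. For general $G$, put $v_k(z)=\mathbb E[GU_k\mid Z_k=z]$. Eqs. (6) and (11) now give

$$\sum_{k\ge j}\big(\mathcal E_k(v_k)+\mathcal E_k(v_k/\bar u_k)\big)\le C. \tag{13}$$

**Tightness.** The martingales $M^n$ are tight by the bound on their brackets. Let $\kappa(t)=1+\bar\epsilon(t)+\|b(t,\cdot)\|_{L^2(\rho_t)}$, an integrable function. Since $\Gamma\le C$, we have $\mathbb E\int_0^T|\dot B^n_t|^2/\kappa(t)\,dt\le C$. Cauchy–Schwarz then gives a common modulus of continuity for the $B^n$, in probability.

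Along a subsequence, $(\omega,X^n-X_0)$ converges in law to some $(\omega,X-X_0)$. The marginals are exact at grid times, so $X_t\sim\rho_t$ for every $t$. Let $\bar u(t,x)\in[1,\Lambda]$ be a Borel version of $\mathbb E[U_t\mid X_t=x]$ under the limit law.

**Strong Convergence of Conditional Means.** Fix $t_*<T$. Let $G\in[\frac14,\frac34]$ be a functional that is Borel in $\omega$ and continuous in $(X-X_0)|_{[0,t_*]}$. Let $G^n$ be its value on $X^n$, and $t_j$ the first grid time at or after $t_*$. For $k\ge j$ and $t\in[t_k,t_{k+1})$, set

$$v^n(t,z)=\mathbb E[G^nU_k\mid Z_k=z],\qquad \tilde v^n(t,\cdot)=K_kv^n(t,\cdot).$$

Set both to $0$ on $[t_*,t_j)$. We claim that, for every ball $O$,

$$v^n\to v\ \text{ in }L^2\big([t_*,T]\times O,\ \bar\epsilon\,dt\,dz\big),\qquad v(t,z)=\mathbb E[GU_t\mid X_t=z]. \tag{14}$$

First take $\varphi\in C_c(O)$. Then

$$\int v^n(t,z)\varphi(z)\,dz=\mathbb E\big[G^nU_k\,(\varphi/\rho^k)(Z_k)\big].$$

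We may replace $Z_k$ by $X^n_t$, $\rho^k$ by $\rho_t$, and $U_k$ by the value of the rule at time $t$. The error tends to $0$ in $L^1(\bar\epsilon\,dt)$. Indeed, $\varphi/\rho$ is uniformly continuous, the displacements within a step tend to $0$ in probability, and the memory contributes at most $C\max_k\tau_k$. By (F3) and boundedness, $\int v^n\varphi\,dz\to\int v\varphi\,dz$ in $L^2(\bar\epsilon\,dt)$.

Next, $\rho$ is bounded below on $[0,T]\times O$. Eqs. (12) and (13) therefore give

$$\int_{t_*}^T\bar\epsilon\,\|\tilde v^n\|_{H^1(O)}^2\,dt\le C_O,\qquad \int_{t_*}^T\bar\epsilon\,\|v^n-\tilde v^n\|_{L^2(O)}^2\,dt\le C_O\max_k\tau_k.$$

The embedding $H^1(O)\subset L^2(O)$ is compact. So for each $\alpha>0$ there are finitely many $\varphi_i\in C_c(O)$ such that

$$\|g\|_{L^2(O)}^2\le\alpha\|g\|_{H^1(O)}^2+\sum_i\Big|\int g\varphi_i\Big|^2\qquad\text{for all }g\in H^1(O).$$

Apply this to $\tilde v^n-\tilde v^{n'}$ and integrate against $\bar\epsilon\,dt$. Letting $n,n'\to\infty$ and then $\alpha\to0$ shows that the sequence is Cauchy. Its limit has been identified above, which proves Eq. (14).

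Write $\bar u^n,g^n$ for the functions equal to $\bar u_k,g_k$ on $[t_k,t_{k+1})$. Taking $G\equiv\frac12$ and $t_*=0$ shows that $\bar u^n\to\bar u$ locally in $L^2(\bar\epsilon\,dt\,dz)$. Since $\Gamma\le C$, also $g^n\to\bar u$ strongly and $\nabla g^n\to\nabla\bar u$ weakly in that space. Now $\rho^k\to\rho_t$ locally uniformly, and $\sum_k\tau_k\|\nabla g_k\|_k^2\le C$. Lower semicontinuity on each ball, followed by monotone convergence, gives the gradient bound in Eq. (2).

**The Limit Equation.** Keep $G$ and $t_*$, and put $a_k=v_k/\bar u_k$ and $r(t)=c^{-1}\int_{t_k}^t\bar\epsilon$. For $\psi\in C_c^\infty$ and $k\ge j$, the law of the coin and self-adjointness give

$$\mathbb E\big[G^n\big(\psi(X^n_{t_{k+1}})-\psi(Z_k)\big)\big]=c\int a_k\,(K_k\psi-\psi)\,\rho^k=\int_{t_k}^{t_{k+1}}\bar\epsilon(t)\int\big(P^k_{r(t)}a_k\big)\,L_k\psi\;\rho^k\,dz\,dt. \tag{15}$$

The flow contributes

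$$\psi(Z_k)-\psi(X^n_{t_k})=\int_{t_k}^{t_{k+1}}(b\cdot\nabla\psi)(t,\chi_t)\,dt.$$

Multiply this by $G^n$, take expectations, add Eq. (15), and sum over the steps contained in $[t_*,t']$, where $t_*<t'\le T$.

The terms in $\psi$ and the flow term converge by (F3). For the latter we use $\chi_t-X^n_t\to0$ in probability, and Assumption 1(ii) for domination. In Eq. (15), work in $L^2(\bar\epsilon\,dt\,dz)$ on the support of $\psi$. By Eqs. (12), (13) and (14), $P^k_{r(t)}a_k\to v/\bar u$ strongly. The functions $L_k\psi$ converge weakly to $L_t^m\psi$, and $\rho^k\to\rho_t$ uniformly. The sum of the terms (15) therefore tends to

$$\int_{t_*}^{t'}\bar\epsilon\int\frac v{\bar u}\,L_t^m\psi\;\rho_t\,dz\,dt=\mathbb E\Big[G\int_{t_*}^{t'}\bar\epsilon(t)\frac{U_t}{\bar u(t,X_t)}L_t^m\psi(X_t)\,dt\Big].$$

So the increment of (10) over $[t_*,t']$ is orthogonal to $G$. By linearity, the restriction $G\in[\frac14,\frac34]$ can be replaced by boundedness. These functionals form an algebra that generates the past at time $t_*$. Hence (10) is a martingale. □

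### D.2 PROOF OF THEOREM 4(c)

*Proof.* Let $\mu_t$ be the law of $X_t$, and let $e(t,x)\ge0$ be a Borel version of $\mathbb E[\epsilon_t\mid X_t=x]$. Itô's formula gives, for $\varphi\in C_c^\infty$,

$$\int\varphi\,d\mu_t-\int\varphi\,d\mu_0=\int_0^t\!\!\int\big(b\cdot\nabla\varphi+e\,L_r^1\varphi\big)\,d\mu_r\,dr. \tag{16}$$

**Sufficiency.** Suppose $e(t,x)=e(t)$. Then $\mu_t$ solves the Fokker–Planck equation with the deterministic level $e(t)$. So does $\rho_t$, by the continuity equation and $\int\rho_tL_t^1\varphi=0$. The integrability in (F1) holds for $\mu_t$ by Def. 2, and for $\rho_t$ by Assumption 1. Both curves are therefore marginals of weak solutions of one SDE started from $\rho_0$. Its noise is additive and its drift is locally Lipschitz, with constants integrable in time. Pathwise uniqueness holds, hence uniqueness in law, and $\mu_t=\rho_t$.

**Necessity.** Suppose $\mu_t=\rho_t$. Subtract the continuity equation from Eq. (16), and use a countable dense family of test functions. For a.e. $t$, the finite measure $e\rho_t$ then satisfies $\int e\rho_tL_t^1\varphi=0$ for all $\varphi\in C_c^\infty$. By (F4), $e(t,\cdot)\in H^1_{\rm loc}$, and integration by parts gives

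$$\int\rho_t\,\nabla e\cdot\nabla\varphi=0.$$

This extends to compactly supported $\varphi\in H^1$. Take $\varphi=\zeta^2/(1+e)$, where $\zeta$ is a cutoff equal to $1$ on the ball of radius $r$, with $|\nabla\zeta|\le1/r$. Cauchy–Schwarz gives

$$\int\zeta^2\frac{|\nabla e|^2}{(1+e)^2}\,\rho_t\le4\int|\nabla\zeta|^2\rho_t\le\frac4{r^2}.$$

Letting $r\to\infty$ shows that $e(t,\cdot)$ is constant, which is Eq. (3). □

## E PROOF OF THE PROPOSITION

*Proof of Proposition 5.* Suppose such a sampler exists. By Thm. 4(c), $\mathbb E[\epsilon_t\mid X_t]=1$ for a.e. $t$.

(a) Runs started outside $B$ never move, and they already account for all the mass of $\rho_t$ outside $B$. Hence $\epsilon_t=0$ a.s. on $\{X_t\notin B\}$, a contradiction.

(b) Let $Q_t(x)$ be the limit superior of the sums of squared increments of $x$ over the dyadic partitions of $[0,t]$. Put

$$\hat\epsilon_t(x)=\frac1{2d}\limsup_{j\to\infty}\,j\big(Q_t(x)-Q_{t-1/j}(x)\big),$$

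with value $0$ where this is undefined. This is a Borel functional of the past. For a sampler with bounded level, $Q_t(X)=2d\int_0^t\epsilon_r\,dr$ a.s. for each $t$. So $\hat\epsilon_t(X)=\epsilon_t$ a.s. for a.e. $t$.

Let the seed contain a fair coin independent of $X_0$. On heads set $U_t=3/2$. On tails set $U_t=2$ if $\hat\epsilon_t\le1$, and $U_t=1$ otherwise.

For a.e. $t$ we have $a(t,X_t)=1/\mathbb E[U_t\mid X_t]\in[\frac12,1]$, so the level is bounded. On tails, $U_t=1$ would require $\epsilon_t=a>1$, which is impossible. Hence on tails $U_t=2$ and $2a\le1$, which forces $\mathbb E[U_t\mid X_t]=2$. On heads, $\mathbb E[U_t\mid X_t]<2$ a.s.

The coin, and with it $U_t$, is therefore a function of $X_t$. It follows that $\epsilon_t=1$ for a.e. $t$. Then $X$ is the Ornstein–Uhlenbeck process determined by $(X_0,W)$, which is independent of the coin. This is a contradiction. □
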